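\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\def\bX{\boldsymbol X}
\def\bV{\boldsymbol V}
\def\bZ{\boldsymbol Z}
\def\bx{\boldsymbol x}
\def\by{\boldsymbol y}
\def\bz{\boldsymbol z}
\def\bu{\boldsymbol u}
\def\bh{\boldsymbol h}
\def\bb{\boldsymbol b}
\def\bxi{\boldsymbol \xi}
\def\bone{\boldsymbol 1}
\def\bzero{\boldsymbol 0}
\def\R{\mathbb R}
\def\cC{\mathcal C}
\def\cG{\mathcal G}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Hidden domain of attraction with unknown margins]{Estimating Multiple Risks: Hidden domain of attraction with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hidden domain of attraction, rank transform, spectral measure, minimax rate.}

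\begin{document}

\begin{abstract}
Hidden domain of attraction describes the joint tail of two asymptotically independent risks. We study the cost of first standardizing unknown continuous margins. Computed from ranks with an intermediate sequence $k$, the estimator of Mitra and Resnick is consistent throughout the model if and only if $k/\sqrt n\to\infty$. Every intermediate sequence works when the hidden extreme value index exceeds $-1/2$, and this value is sharp. For hidden indices in $[-1,-1/a]$, under a second order condition with given exponent $\sigma$, the minimax rate for the standardized hidden limit is $n^{-\sigma/(a+2\sigma)}$ if the margins are known or equal, and $n^{-\sigma/\max(2,\,a+2\sigma)}$ if they are unknown. When $a<2$, no choice of $k=o(n)$ lets the first estimator reach this rate.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In hydrology and finance, the damaging event is often that two risks are large together. If the risks are asymptotically independent, the classical limit for componentwise maxima gives this event no mass. Hidden regular variation (HRV) recovers it from a second limit \cite{LT,R}. Mitra and Resnick \cite{MR} extend HRV to \emph{hidden domain of attraction} (HDA) by allowing the smaller risk to lie in any maximal domain of attraction. In their standard case, an asymptotically independent vector $\bZ$ with equal margins satisfies
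\begin{equation}\label{eq:hda}
nP\bigl[(\bZ-d_n\bone)/c_n\in\cdot\,\bigr]\stackrel{v}{\to}\nu^0(\cdot)
\end{equation}
on $(0,\infty]^2$ or $(-\infty,\infty]^2$. The quantities to be estimated are the extreme value index $\gamma^0$ of $Z^1\wedge Z^2$ and a standardized version $\tilde\nu^0$ of the limit. Their estimator of $\tilde\nu^0$ uses $k$ joint exceedances among $n$ observations. It is consistent for every \emph{intermediate} sequence, that is, whenever $k\to\infty$ and $k/n\to0$.

Real risks seldom have equal margins, and the usual remedy is to put both on the Pareto scale by means of ranks. For HRV this is harmless. Heffernan and Resnick \cite{HR} show that the rank transform preserves the hidden limit, and marginal estimation leaves no trace in the Gaussian limits obtained under asymptotic independence in \cite{DDFH,LEV}. Under asymptotic dependence, ranks attain the best possible rate \cite{DH} and can even reduce the variance \cite{B}. For HDA, however, Mitra and Resnick report that standardizing leads to estimation difficulties for which they needed strong second order conditions \cite[Section 3.1]{MR}. They turn to a different model for unequal margins.

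We assume \eqref{eq:hda} for the standardized vector and ask how much of the difficulty is unavoidable. Consistency turns out to need no second order condition, but it restricts $k$. Applied to ranks, the estimator of \cite{MR} is consistent for all copulas with HDA exactly when the intermediate sequence satisfies $k/\sqrt n\to\infty$. The restriction disappears if $\gamma^0>-1/2$, whereas for each $\gamma^0\in[-1,-1/2]$ there is a copula for which some intermediate sequences fail.

Our main result concerns all estimators. Suppose $\gamma^0=-1/\alpha$ with $1\le\alpha\le a$, and suppose the limit approximation has relative error $O(s^\sigma)$ at distance $s$ from the hidden endpoint (Definition \ref{def:class}). We show that the minimax rate for $\tilde\nu^0$, on compact sets of directions, is
\[
n^{-\sigma/(a+2\sigma)}\quad\text{for known or equal margins},\qquad
n^{-\sigma/\max(2,\,a+2\sigma)}\quad\text{for unknown margins}.
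\]
For $a>1$ these are also the minimax rates for $\gamma^0$. So unknown margins cost a power of $n$ exactly when $a+2\sigma<2$. Direct substitution of ranks costs more: for every $a<2$ its error can be as large as $n^{-\sigma/(2+2\sigma)}$ for all $k=o(n)$ at once.

The reason is that for $\gamma^0<0$ the hidden limit sits at an interior point of the copula. Ranks displace this point from the diagonal by about $n^{-1/2}$, which can exceed the size of the region where the limit is visible. The value $-1/2$ is familiar for a related reason from univariate endpoint estimation \cite{H,S}. Our optimal estimator treats the displacement as a parameter and fits it.

\subsection{Outline}
Section \ref{sec:standardized} defines the model, proves consistency and gives examples showing that the conditions on $k$ and $\gamma^0$ are sharp. Section \ref{sec:rates} proves the minimax lower bounds and constructs estimators that attain them. Section \ref{sec:conclusion} lists what remains open.

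\subsection{Notation}
Vectors are bold and their components carry superscripts, $\bx=(x^1,x^2)$. Inequalities between vectors are componentwise, $\bone=(1,1)$ and $\|\bx\|=|x^1|\vee|x^2|$. We write $u\lesssim v$ if $u$ is at most a constant times $v$, and $u\asymp v$ if also $v\lesssim u$. Numbered statements of \cite{MR} refer to the arXiv version.

The data $\bX_1,\dots,\bX_n$ are iid copies of $\bX$, whose margins $H^1,H^2$ are always assumed continuous. Put $V^j=H^j(X^j)$. The law of $\bV$ is the copula $C$, and $\bar C(\bu)=P[\bV>\bu]$. Let $F_n^j$ be the empirical distribution function of $V^j_1,\dots,V^j_n$. The normalized ranks $\hat V_i^j=F_n^j(V_i^j)$ are observable. For $\bu\in\R^2$ set
\[
\bar C_n(\bu)=\frac1n\bigl|\{i:\bV_i>\bu\}\bigr|,\qquad
\hat C(\bu)=\frac1n\bigl|\{i:\hat{\bV}_i>\bu\}\bigr|.
\]
Since $V_i^j>u$ if and only if $\hat V_i^j>F_n^j(u)$,
\begin{equation}\label{eq:identity}
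\hat C\bigl(F_n^1(u^1),F_n^2(u^2)\bigr)=\bar C_n(\bu).
\end{equation}

\section{Hidden domain of attraction after standardization}\label{sec:standardized}

\begin{defn}\label{def:hda}
The copula $C$ \emph{has HDA} if the vector with components $Z^j=1/(1-V^j)$ has standard case HDA \cite[Definition 2.1]{MR}. That is, $Z^1$ and $Z^2$ are asymptotically independent, and \eqref{eq:hda} holds with constants that place $Z^1\wedge Z^2$ in a maximal domain of attraction. The index $\gamma^0$ of this domain is the \emph{hidden index}.
\end{defn}

Let $q(t)=\bar C(t,t)$ and $t(p)=\inf\{t\ge0:q(t)\le p\}$. By \cite[Proposition 2.3]{MR}, HDA implies that for $\bx>\bzero$, as $p\downarrow0$,
\begin{equation}\label{eq:Lambda}
p^{-1}\bar C\bigl(t(px^1),t(px^2)\bigr)\to\Lambda(\bx):=\tilde\nu^0\bigl([1/x^1,\infty]\times[1/x^2,\infty]\bigr).
\end{equation}
The function $\Lambda$ is non-decreasing and homogeneous of order one, and $\Lambda(\bone)=1$. It determines $\tilde\nu^0$ and hence the standardized hidden spectral measure.

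We have $q(t)\le1-t$, and $q$ has Lipschitz constant $2$. Therefore
\begin{equation}\label{eq:lip}
1-t(p)\ge p,\qquad t(p)-t(p')\ge(p'-p)/2\qquad(0\le p<p'\le1).
\end{equation}
If $\gamma^0<0$, the \emph{hidden endpoint} $\tau=t(0)$ is less than $1$, and $\tau-t(p)$ is regularly varying at $0$ with index $-\gamma^0$. So \eqref{eq:lip} forces $\gamma^0\ge-1$.

\subsection{Estimation from ranks}
Let $\hat t(p)=\inf\{t\ge0:\hat C(t,t)\le p\}$ and
\begin{equation}\label{eq:plugin}
\hat\Lambda_k(\bx)=\frac nk\,\hat C\bigl(\hat t(kx^1/n),\hat t(kx^2/n)\bigr).
\end{equation}
This is the estimator of \cite[Proposition 2.9]{MR}, computed from $\hat{\bV}_1,\dots,\hat{\bV}_n$ and evaluated at the rectangle in \eqref{eq:Lambda}. We call it \emph{consistent} if $\hat\Lambda_k(\bx)\to\Lambda(\bx)$ in probability for every $\bx>\bzero$.

\begin{prop}\label{prop:consistency}
Let $C$ have HDA and let $k$ be intermediate. Each of the following conditions makes $\hat\Lambda_k$ consistent:
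\begin{enumerate}[(i)]
\item $k/\sqrt n\to\infty$;
\item $\gamma^0<0$ and $\sqrt n\,(\tau-t(k/n))\to\infty$;
\item $\gamma^0>-1/2$.
\end{enumerate}
\end{prop}

For $\gamma^0>0$ this is essentially the result of \cite{HR}. We include that case because the same argument covers it.

\begin{proof}
Put $p=k/n$. We first show that for fixed $0<y<y'$,
\begin{equation}\label{eq:gap}
\frac{t(py)-t(py')}{\sqrt{(1-t(py'))/n}}\to\infty.
\end{equation}
Under (i) this follows from \eqref{eq:lip}. Under (ii), regular variation shows that the numerator is of order $\tau-t(p)$. Condition (iii) splits into three cases.

If $-1/2<\gamma^0<0$, take $\beta\in(-\gamma^0,1/2)$. Eventually $\tau-t(p)\ge p^\beta\ge n^{-\beta}$, so (ii) holds.

If $\gamma^0=0$, the tail quantile function $U(v)=1/(1-t(1/v))$ of $Z^1\wedge Z^2$ satisfies $(U(vx)-U(v))/c(v)\to\log x$, with $U$ and $c$ slowly varying \cite[Section 1.2 and Appendix B]{dHF}. The numerator is then asymptotic to $c(1/p)U(1/p)^{-2}\log(y'/y)$, which eventually exceeds $p^{1/4}\ge n^{-1/4}$.

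If $\gamma^0>0$, then $1-t(p)$ is regularly varying with index $\gamma^0$. The ratio in \eqref{eq:gap} is of order $\sqrt{n(1-t(p))}\ge\sqrt k$.

By \eqref{eq:gap} and Chebyshev's inequality, $F_n^j(t(py'))\le t(py)$ and $F_n^j(t(py))\ge t(py')$ with probability tending to one. Fix $\lambda>1$. Then \eqref{eq:identity} gives, with probability tending to one,
\[
\bar C_n\bigl(t(px^1/\lambda),t(px^2/\lambda)\bigr)\le\hat C\bigl(t(px^1),t(px^2)\bigr)\le\bar C_n\bigl(t(\lambda px^1),t(\lambda px^2)\bigr).
\]
After division by $p$, the outer terms have variance $O(1/k)$ and means tending to $\Lambda(\bx)/\lambda$ and $\lambda\Lambda(\bx)$. As $\lambda$ is arbitrary,
\begin{equation}\label{eq:step}
p^{-1}\hat C\bigl(t(px^1),t(px^2)\bigr)\stackrel{P}{\to}\Lambda(\bx).
\end{equation}
On the diagonal, \eqref{eq:step} shows that $t(\lambda py)\le\hat t(py)\le t(py/\lambda)$ with probability tending to one. Insert these bounds in \eqref{eq:plugin}, use \eqref{eq:step} again and let $\lambda\downarrow1$.
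\end{proof}

\subsection{Examples}\label{sec:examples}
We build copulas by prescribing their upper right quarter. Call a measure $\mu$ on $[-1/4,1/4]^2$ \emph{admissible} if its margins have densities $m^1,m^2\le1/2$, and write $|\mu|$ for its total mass. On $[1/2,1]^2$, let $C_\mu$ be the image of $\mu$ under $\bxi\mapsto\frac34\bone-\bxi$. On the rest of the unit square, give $C_\mu$ the density
\begin{equation}\label{eq:completion}
\begin{cases}
2\bigl(1-m^1(\tfrac34-v^1)\bigr),& v^1\ge1/2>v^2,\\
2\bigl(1-m^2(\tfrac34-v^2)\bigr),& v^2\ge1/2>v^1,\\
4|\mu|,& v^1,v^2<1/2.
\end{cases}
\end{equation}
Each margin has density $m^j+(1-m^j)=1$ above $1/2$ and $(1-2|\mu|)+2|\mu|=1$ below. So $C_\mu$ is a copula, and
\[
\bar C_\mu(\tfrac34\bone-\bx)=\mu\{\bxi<\bx\}\qquad(\|\bx\|\le1/4).
\]
Whenever we use this construction, the hidden endpoint is $\tau=3/4$.

\begin{ex}\label{ex:diag}
Fix $1\le\alpha<2$ and $\sigma>0$. Let $\mu$ be the sum of two measures. The \emph{diagonal part} is the image of $\frac18\,d(s^\alpha)$, $0<s<1/8$, under $s\mapsto(s,s)$. The \emph{off-diagonal part} is the product of the uniform distribution on $(-1/4,-1/8)$ with $\frac18\,d(s^{\alpha+\sigma})$, $0<s<1/8$. This $\mu$ is admissible, because $\beta s^{\beta-1}\le1$ for $\beta\ge1$ and $s\le1/8$. For $\|\bx\|\le1/8$,
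\[
\bar C_\mu(\tau\bone-\bx)=\tfrac18(x^1\wedge x^2)_+^\alpha+\tfrac18(x^2)_+^{\alpha+\sigma}.
\]
Hence $C_\mu$ has HDA with $\gamma^0=-1/\alpha$ and $\Lambda(\bx)=x^1\wedge x^2$.
\end{ex}

\begin{thm}\label{thm:plugin}
Let the copula be that of Example \ref{ex:diag}, and put $\rho_k=(k/n)^{1/\alpha}$. There is $c>0$ such that for all large $n$, with probability at least $1/4$,
\begin{equation}\label{eq:pluginlower}
\hat\Lambda_k(1,2)-\Lambda(1,2)\ge c\max\Bigl\{1\wedge\frac1{\sqrt n\,\rho_k},\ \rho_k^\sigma\Bigr\}\ge c\,n^{-\sigma/(2+2\sigma)}
\end{equation}
simultaneously for all $1\le k\le cn$.
\end{thm}

Since the bound is simultaneous, it also covers a value of $k$ in this range chosen from the data.

\begin{proof}
\emph{Displacement of the ranks.} Put $\delta=n^{-1/2}/4$ and $z^j=F_n^j(\tau)$. The events $[V^1>\tau]$ and $[V^2>\tau]$ are almost surely disjoint and have probability $1/4$. Thus $\sqrt n(z^1-z^2)$ is asymptotically $N(0,1/2)$, and $P[z^1-z^2\ge\delta]$ has a limit greater than $0.35$. By asymptotic equicontinuity of the uniform empirical process, we can fix $s_*\in(0,1/8)$ so that for large $n$, with probability at least $0.3$,
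\begin{equation}\label{eq:event}
z^1-z^2\ge\delta,\qquad\sup_{0\le s\le s_*}|F_n^j(\tau-s)-z^j+s|\le\frac\delta8,\qquad\sup_{0\le u\le1}|F_n^j(u)-u|\le\frac1{32}
\end{equation}
for $j=1,2$.

Number the points $\bV_i\in[1/2,1]^2$ so that the values $s_i=\tau-V_i^2$ increase. Suppose \eqref{eq:event} holds. A point with $s_i\le s_*$ then has $\hat V_i^1>\hat V_i^2\ge5/8-1/32$, while a point outside $[1/2,1]^2$ has a normalized rank at most $1/2+1/32$. If $s_{2k+1}\le s_*$, the $2k+1$ largest values of $\hat V^1\wedge\hat V^2$ are therefore $\hat V_1^2>\dots>\hat V_{2k+1}^2$. It follows that
\begin{equation}\label{eq:count}
\hat\Lambda_k(1,2)-1=\frac1k\bigl|\{k<i\le2k:\hat V_i^1>\hat V_{k+1}^2\}\bigr|.
\end{equation}
An index $i\in(k,2k]$ is counted if its point is off-diagonal. It is also counted if $s_i\le s_{k+1}+\delta/2$, since then
\[
\hat V_i^1\ge z^1-s_i-\delta/8\ge z^2-s_{k+1}+3\delta/8>\hat V_{k+1}^2.
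\]

\emph{The first term.} Consider those cells $I_l=((l-1)\delta/4,\,l\delta/4]$ that lie in $(0,1/8)$. There are $O(\sqrt n)$ of them. The expected number of $s_i$ in $I_l$ is of order $n\delta^\alpha l^{\alpha-1}\gtrsim n^{1-\alpha/2}$. By Chernoff's bound, with probability tending to one every cell count is within a factor $2$ of its mean.

On this event, $s_{2k+1}\le s_*$ for all $k\le cn$ if $c$ is small. If $s_{k+1}\in I_l$, then $k\lesssim n(l\delta)^\alpha$, that is, $l\delta\gtrsim\rho_k$. The next cell lies in $(s_{k+1},s_{k+1}+\delta/2]$, and the number of points in it is
\[
\gtrsim n\delta\rho_k^{\alpha-1}=k\delta/\rho_k.
\]
Hence \eqref{eq:count} is $\gtrsim1\wedge(\delta/\rho_k)$.

\emph{The second term.} This term matters only when $\rho_k\ge n^{-1/(2+2\sigma)}$. Then $\delta=o(\rho_k)$, so $s_{k+1}\gtrsim\rho_k$. Given all the $s_i$, the points are off-diagonal independently, with probabilities
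\[
\frac{(\alpha+\sigma)s_i^\sigma}{\alpha+(\alpha+\sigma)s_i^\sigma}\ge\frac{s_i^\sigma}2.
\]
The conditional mean number of off-diagonal points with $k<i\le2k$ is thus $\gtrsim k\rho_k^\sigma\ge n^{1-(\alpha+\sigma)/(2+2\sigma)}$, a positive power of $n$. By Chernoff's bound and a union bound over $k$, with probability tending to one all these counts exceed half their conditional means. Then \eqref{eq:count} is $\gtrsim\rho_k^\sigma$.

Intersecting with \eqref{eq:event} proves the first inequality in \eqref{eq:pluginlower}. For the second, compare $\rho_k$ with $n^{-1/(2+2\sigma)}$.
\end{proof}

\begin{ex}\label{ex:boundary}
Let $\mu$ have only a diagonal part, with distribution function $f(s)=\frac18s^2\log(1/s)$ on $(0,1/8)$. Then $C_\mu$ has HDA with $\gamma^0=-1/2$ and $\Lambda(\bx)=x^1\wedge x^2$. The first step of the preceding proof applies unchanged. Take $k\to\infty$ with $k=o(\log n)$. Since $nf(\delta/2)\asymp\log n$, we have $s_{2k+1}\le\delta/2$ with probability tending to one, and then every index in \eqref{eq:count} is counted. So for large $n$, $\hat\Lambda_k(1,2)=2$ with probability at least $1/4$, although $\Lambda(1,2)=1$.
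\end{ex}

\begin{cor}\label{cor:sharp}
\begin{enumerate}[(i)]
\item An intermediate sequence makes $\hat\Lambda_k$ consistent for every copula with HDA if and only if $k/\sqrt n\to\infty$.
\item Let $\gamma\ge-1$. The estimator is consistent for every intermediate sequence and every copula with HDA and hidden index $\gamma$ if and only if $\gamma>-1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency is Proposition \ref{prop:consistency}. By Theorem \ref{thm:plugin}, consistency in Example \ref{ex:diag} requires $k/n^{1-\alpha/2}\to\infty$. Taking $\alpha=1$ gives (i). Taking $\alpha=-1/\gamma$ gives (ii) for $\gamma<-1/2$, and Example \ref{ex:boundary} covers $\gamma=-1/2$.
\end{proof}

\section{Best attainable rates}\label{sec:rates}

The examples show that one estimator fails. We now ask what any estimator can do when the hidden index is negative. Let $\cG_\alpha$ be the set of non-decreasing functions $g:\R^2\to[0,\infty)$ with $g(\bone)=1$ and $g(s\bx)=s^\alpha g(\bx)$ for $s>0$. On $(0,\infty)^2$ such a function is continuous and satisfies
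\begin{equation}\label{eq:gbounds}
(x^1\wedge x^2)^\alpha\le g(\bx)\le\|\bx\|^\alpha.
\end{equation}

\begin{defn}\label{def:class}
Fix $a\ge1$, $\sigma>0$ and $K\ge2$. A copula belongs to $\cC=\cC(a,\sigma,K)$ if there are $\alpha\in[1,a]$, $\tau\in[1/K,1-1/K]$, $A\in[1/K,K]$ and $g\in\cG_\alpha$ such that
\begin{equation}\label{eq:second}
\bigl|\bar C(\tau\bone-\bx)-Ag(\bx)\bigr|\le K\|\bx\|^{\alpha+\sigma}\qquad(\|\bx\|\le1/K).
\end{equation}
\end{defn}

\begin{rem}
\begin{enumerate}[(i)]
\item Condition \eqref{eq:second} gives $\bar C(\tau\bone)=0$, hence asymptotic independence. It also gives $n\bar C(\tau\bone-(An)^{-1/\alpha}\bx)\to g(\bx)$ locally uniformly on $\R^2$. As $v\mapsto1/(1-v)$ is smooth at $\tau$, the copula has HDA with
\begin{equation}\label{eq:params}
\gamma^0=-1/\alpha,\qquad\Lambda(\bx)=g\bigl((x^1)^{1/\alpha},(x^2)^{1/\alpha}\bigr).
\end{equation}
\item Example \ref{ex:diag} lies in $\cC(\alpha,\sigma,8)$. The negatively dependent Clayton model
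\[
\bar C(\bu)=\bigl((1-u^1)^{1/\alpha}+(1-u^2)^{1/\alpha}-1\bigr)_+^\alpha
\]
lies in $\cC(\alpha,1,K)$ for large $K$. At $\alpha=1$ it is \cite[Example 2.7]{MR}.
\end{enumerate}
\end{rem}

The two rates that appear are
\[
\varphi_n=n^{-\sigma/(a+2\sigma)},\qquad\psi_n=\varphi_n\vee n^{-\sigma/2}.
\]

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
Let $\theta=\Lambda(2,1)$, or let $a>1$ and $\theta=\gamma^0$. There are $c>0$ and $K_0$, depending only on $a$ and $\sigma$, such that the following holds for $K\ge K_0$, all large $n$ and every estimator $\hat\theta=\hat\theta(\bX_1,\dots,\bX_n)$.
\begin{enumerate}[(i)]
\item Some law with uniform margins and copula in $\cC$ has $P[|\hat\theta-\theta|\ge c\varphi_n]\ge1/4$.
\item Some law with continuous margins and copula in $\cC$ has $P[|\hat\theta-\theta|\ge c\psi_n]\ge1/4$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (i) adapts the method of Hall and Welsh \cite{HW} and Drees and Huang \cite{DH}, which perturbs the tail by too little to be detected. In part (ii), when $a+2\sigma<2$, the perturbation is large enough to be detected. What cannot be decided is whether it lies on the diagonal of the copula, where it changes the hidden limit, or just beside it, where it does not. The marginal densities used differ from the uniform density by only $O(n^{-1/2})$.
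\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants in this proof depend only on $a$ and $\sigma$.

\emph{Three measures.} Let $\kappa=1/(2a)$ and $g_0(\bx)=((x^1+x^2)/2)_+^a$. Let $\lambda$ be the measure on $\R^2$ with $\lambda\{\bxi<\bx\}=\kappa g_0(\bx)$. For $a=1$ it is the image of $(\kappa/2)\,ds$ under $s\mapsto(s,-s)$. For $a>1$ it has density
\[
\tfrac14\kappa a(a-1)\bigl((\xi^1+\xi^2)/2\bigr)^{a-2}\qquad(\xi^1+\xi^2>0).
\]
The measure $\lambda$ is symmetric in the two coordinates, homogeneous of order $a$, and invariant under translation by $(s,-s)$. On its support $\|\bxi\|=\xi^1\vee\xi^2$. Hence $\lambda\{\|\bxi\|\le s\}=\kappa s^a$, and on the support
\begin{equation}\label{eq:local}
\bxi<\bx\quad\text{implies}\quad\|\bxi\|\le\|\bx\|.
\end{equation}

Take a small $\delta>0$ and put $\epsilon=\delta^\sigma$. Define
\[
\begin{array}{lll}
w(\bxi)=1+\epsilon\operatorname{sgn}(\xi^1-\xi^2),&\alpha_1=a,&\text{if }\theta=\Lambda(2,1),\\[2pt]
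w(\bxi)=(\|\bxi\|/\delta)^{-\epsilon},&\alpha_1=a-\epsilon,&\text{if }\theta=\gamma^0.
\end{array}
\]
By homogeneity, $\int_{\bxi<\bx}w\,d\lambda=A_1g_1(\bx)$ for some $g_1\in\cG_{\alpha_1}$. In the first case $A_1=\kappa$. In the second, $A_1=\kappa\delta^\epsilon a/(a-\epsilon)$, which tends to $\kappa$ as $\delta\to0$.

Let $w_\delta$ equal $w$ on $\{\|\bxi\|\le\delta\}$ and $1$ elsewhere. Then
\begin{equation}\label{eq:J}
J:=\int(w_\delta-1)^2\,d\lambda\lesssim\delta^{a+2\sigma},\qquad\int|w_\delta-1|\,d\lambda\lesssim\delta^{a+\sigma}.
\end{equation}
This is immediate in the first case. In the second, use $u^{-\epsilon}-1\le\epsilon u^{-1/4}\log(1/u)$ for $0<u\le1$ and $\epsilon\le1/4$.

Put $\bh=(2\delta,-2\delta)$. Let $\mu_0$ be the restriction of $\lambda$ to $\{\|\bxi\|\le1/8\}$, let $\mu_1=w_\delta\mu_0$, and let $\mu_2$ be the image of $\mu_1$ under $\bxi\mapsto\bxi-\bh$.

These measures are admissible for small $\delta$. Indeed, the marginal densities of $\mu_0$ are at most $\kappa a/2=1/4$, and in the first case $w_\delta\le2$. In the second case $w_\delta\le((\xi^1+\xi^2)/2)^{-\epsilon}$ on the support of $\mu_0$. This bounds the marginal densities of $\mu_1$ by $\frac14(a-1)/(a-1-\epsilon)\le\frac12$. Write $C_i=C_{\mu_i}$.

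\emph{The three copulas lie in $\cC$.} By \eqref{eq:local}, $\mu_0\{\bxi<\bx\}=\kappa g_0(\bx)$ for $\|\bx\|\le1/8$. For the same $\bx$,
\[
\mu_1\{\bxi<\bx\}-A_1g_1(\bx)=\int_{\bxi<\bx,\ \|\bxi\|>\delta}(1-w)\,d\lambda.
\]
The integral vanishes if $\|\bx\|\le\delta$. Otherwise its integrand is bounded in modulus by $\delta^\sigma\bigl(1\vee\log(\|\bx\|/\delta)\bigr)\lesssim\|\bx\|^\sigma$. So its modulus is $\lesssim\|\bx\|^{a+\sigma}\le\|\bx\|^{\alpha_1+\sigma}$.

For $\|\bx\|\le1/16$ and $\delta\le1/32$, the identity $g_0(\bx+\bh)=g_0(\bx)$ gives
\[
\mu_2\{\bxi<\bx\}-\kappa g_0(\bx)=\int_{\bxi<\bx+\bh}(w_\delta-1)\,d\lambda.
\]
By \eqref{eq:local} and translation invariance, only points with $\|\bxi-\bh\|\le\|\bx\|$ contribute. As $\|\bh\|=2\delta$, the integral vanishes if $\|\bx\|<\delta$. Otherwise its modulus is $\lesssim\|\bx\|^{a+\sigma}$ by \eqref{eq:J}.

Thus $C_0,C_1,C_2\in\cC$ for $K\ge K_0$ and small $\delta$. The pair $(\alpha,g)$ equals $(a,g_0)$ for $C_0$ and $C_2$, and $(\alpha_1,g_1)$ for $C_1$.

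\emph{Separation.} In the first case put $b=2^{1/a}$. The sign function integrates to zero over $\{\bxi<\bone\}$ by symmetry, and equals $1$ on the rest of $\{\bxi<(b,1)\}$. Hence
\[
g_1(b,1)-g_0(b,1)=\epsilon\,(g_0(b,1)-1).
\]
In the second case $1/\alpha_1-1/a\ge\epsilon/a^2$. In both cases, by \eqref{eq:params},
\begin{equation}\label{eq:separation}
\theta(C_0)=\theta(C_2),\qquad|\theta(C_1)-\theta(C_0)|\gtrsim\delta^\sigma.
\end{equation}

\emph{Known margins.} We compute $\chi^2(C_1|C_0)=\int(dC_1/dC_0-1)^2\,dC_0$ over the four quarters of the square. With $m_i^j$ the marginal densities of $\mu_i$, \eqref{eq:completion} gives
\[
\chi^2(C_1|C_0)=J+\sum_{j=1}^2\int\frac{(m_1^j-m_0^j)^2}{1-m_0^j}+\frac{(|\mu_1|-|\mu_0|)^2}{|\mu_0|}\le4J\lesssim\delta^{a+2\sigma}.
\]
Each of the last three terms is at most $J$, by $1-m_0^j\ge m_0^j$ and the Cauchy--Schwarz inequality.

\emph{Unknown margins.} Let $f^j$ be the increasing bijection of $[0,1]$ that is the identity on $[0,1/2]$, is translation by $h^j$ on $[5/8,7/8]$, and is linear on the two remaining intervals. Its slopes there are $1\pm16\delta$. Let $Q$ be the law of $(f^1(V^1),f^2(V^2))$ when $\bV$ has law $C_1$. Then $Q$ has continuous margins and copula $C_1$.

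The map translates all the mass in $[1/2,1]^2$ by $\bh$ and fixes $[0,1/2)^2$, so $Q=C_2$ on these two quarters. On the other two quarters the densities of $Q$ and $C_2$ agree where the larger coordinate $v^j$ lies in $[5/8,7/8]+h^j$. Elsewhere they are $2/(1\pm16\delta)$ and $2$. Therefore
\[
\chi^2(Q|C_2)\lesssim\delta^2.
\]

\emph{Conclusion.} If two laws have $\chi^2$ divergence at most $1/(2n)$, their $n$-fold products have divergence at most $e^{1/2}-1<1$, hence total variation distance at most $1/2$. Under one of the two laws, any estimator then misses $\theta$ by at least half the separation with probability at least $1/4$.

Apply this and \eqref{eq:separation} to $(C_0,C_1)$, with $\delta$ a small multiple of $n^{-1/(a+2\sigma)}$, to get (i). Apply it to $(C_2,Q)$, with $\delta$ a small multiple of $n^{-1/2}$, to get the bound $cn^{-\sigma/2}$. The two bounds together give (ii).
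\end{proof}

\subsection{Structure of displaced limits}
A displacement of size $n^{-1/2}$ in a window of size $r$ causes a relative error $n^{-1/2}/r$, as Theorem \ref{thm:plugin} shows. No such term occurs in the lower bound. To remove it, we prove that if two homogeneous functions nearly agree after a displacement, then they nearly agree without it. The underlying principle is that homogeneity about two centres forces translation invariance. It is known in geometric analysis as cone splitting; see \cite{CN}. We need a form in which the error is linear and no smoothness is assumed.

From now on fix $T\ge2$, and put $B=[3/4,\,2T+1/2]^2$.

\begin{prop}\label{prop:rigid}
Let $g\in\cG_\alpha$ and $g'\in\cG_{\alpha'}$, and write $\ell=\log g$, $\ell'=\log g'$ on $(0,\infty)^2$. Suppose that for some $\beta\in\R$ and some $\bh$ with $\|\bh\|\le1/2$,
\begin{equation}\label{eq:close}
|\ell'(\bx)-\ell(\bx+\bh)-\beta|\le\epsilon\qquad(\bx\in B).
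\end{equation}
Then $|\alpha-\alpha'|\log2\le6\epsilon$, and for $\by\in[1,T]^2$,
\begin{equation}\label{eq:rigid}
|\ell'(\by)-\ell(\by)|\le10\epsilon,\qquad|\ell(\by+\bh/2)-\ell(\by)|\le8\epsilon.
\end{equation}
\end{prop}

\begin{proof}
Put $\Delta=(\alpha-\alpha')\log2$. For $\bx\in[3/4,T+1/4]^2$, compare \eqref{eq:close} at $\bx$ and at $2\bx$. Since $\ell'(2\bx)=\ell'(\bx)+\alpha'\log2$ and $\ell(2\bx+\bh)=\ell(\bx+\bh/2)+\alpha\log2$, we get
\[
|\ell(\bx+\bh)-\ell(\bx+\bh/2)-\Delta|\le2\epsilon.
\]
Let $\by\in[1,T]^2$. Taking $\bx=\by-\bh/2$, and then adding the case $\bx=\by$, gives
\begin{align}
|\ell(\by+\bh/2)-\ell(\by)-\Delta|&\le2\epsilon,\label{eq:half}\\
|\ell(\by+\bh)-\ell(\by)-2\Delta|&\le4\epsilon.\label{eq:whole}
\end{align}
By homogeneity, the increment of $\ell$ in \eqref{eq:half} at $\by=(1,1)$ equals the increment in \eqref{eq:whole} at $\by=(2,2)$. Hence $|\Delta|\le6\epsilon$, and the second bound in \eqref{eq:rigid} follows from \eqref{eq:half}.

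By \eqref{eq:close} and \eqref{eq:whole}, $\ell'-\ell$ stays within $5\epsilon$ of the constant $\beta+2\Delta$ on $[1,T]^2$. It vanishes at $\bone$, which gives the first bound.
\end{proof}

\subsection{Estimation methods}
Put $r=n^{-1/(a+2\sigma)}$ and
\[
\Gamma=\bigl\{\bx>\bzero:\ \|\bx\|\le10T(x^1\wedge x^2),\ r\le\|\bx\|\le1/(2K)\bigr\}.
\]
A \emph{candidate} is a quadruple $\vartheta=(\bz,A,\alpha,g)$ with $\bz\in[0,1]^2$, $A\in[1/K,K]$, $\alpha\in[1,a]$ and $g\in\cG_\alpha$. The point $\bz$ stands for the hidden endpoint on the rank scale, and it may lie off the diagonal. Measure the fit by
\begin{equation}\label{eq:D}
D(\vartheta)=\sqrt n\,|z^1-z^2|+\sup_{\bx\in\Gamma}\frac{|\hat C(\bz-\bx)-Ag(\bx)|}{\|\bx\|^{\alpha+\sigma}}.
\end{equation}
Choose a candidate with $D\le\inf D+1$, and obtain $(\gamma^*,\Lambda^*)$ from it by \eqref{eq:params}. We make one choice for each of the finitely many rank configurations, so the estimator is measurable.

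If the margins are known to be equal, we use the \emph{pooled version}. It replaces both $F_n^j$ by $(F_n^1+F_n^2)/2$, which amounts to ranking all $2n$ coordinates together, and it admits only candidates with $z^1=z^2$. Identity \eqref{eq:identity} remains valid. For either version the loss is
\[
L=|\gamma^*-\gamma^0|+\sup_{\bx\in[1,T]^2}|\Lambda^*(\bx)-\Lambda(\bx)|.
\]

\begin{thm}\label{thm:upper}
Fix $a$, $\sigma$, $K$ and $T$.
\begin{enumerate}[(i)]
\item $L=O_P(\psi_n)$, uniformly over laws with continuous margins and copula in $\cC$.
\item The pooled version has $L=O_P(\varphi_n)$, uniformly over such laws with equal margins.
\item Fix a copula in $\cC$ whose $g$ does not coincide on $[1,T]^2$ with any function $(bx^1+(1-b)x^2)^\alpha$, $0\le b\le1$. Then the estimator of (i) has $L=O_P(\varphi_n)$, whatever the continuous margins.
\end{enumerate}
\end{thm}

\begin{rem}
\begin{enumerate}[(i)]
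\item For $K\ge K_0$, Theorems \ref{thm:lower} and \ref{thm:upper} identify the minimax rates as $\varphi_n$ for known or equal margins and $\psi_n$ for unknown margins. They differ exactly when $a+2\sigma<2$.
\item For every $a<2$ we have $\psi_n=o(n^{-\sigma/(2+2\sigma)})$, so by Theorem \ref{thm:plugin} the estimator $\hat\Lambda_k$ is not optimal for any $k=o(n)$. When $a=\sigma=1$, its error can be of order at least $n^{-1/4}$, while the minimax rate is $n^{-1/3}$.
\item Part (iii) locates the cost of unknown margins. At a fixed copula, the estimator can fall short of the rate $\varphi_n$ only if $g$ is a power of a linear function on $[1,T]^2$. The limit in \cite[Example 2.7]{MR} is of this kind, as is the function $g_0$ in our lower bound.
\end{enumerate}
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Constants depend only on $a,\sigma,K,T$ and, from the second step on, on a number $M$. The same is true of the meaning of ``large $n$'', except in the last step.

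\emph{The true parameters fit.} Let $\tau,A,\alpha,g$ be as in \eqref{eq:second}. Put $z^j=F_n^j(\tau)$ and $\vartheta=(\bz,A,\alpha,g)$. We show that $D(\vartheta)=O_P(1)$ uniformly over $\cC$. The first term of \eqref{eq:D} has second moment at most $1$.

For the second term, define
\[
\eta=\max_{j=1,2}\ \sup_{r/(20T)\le y\le1/K}\Bigl|\frac{z^j-F_n^j(\tau-y)}{y}-1\Bigr|.
\]
The ratio is a reverse martingale in $y$, with mean $1$ and variance at most $1/(ny)$. Doob's inequality gives $E\eta^2\lesssim1/(nr)\le r^{2\sigma}$. Pooling can only decrease $\eta$.

Suppose $\eta\le1/2$ and $\bx\in\Gamma$. Then
\[
F_n^j\bigl(\tau-x^j/(1-\eta)\bigr)\le z^j-x^j\le F_n^j\bigl(\tau-x^j/(1+\eta)\bigr),
\]
and \eqref{eq:identity} yields
\begin{equation}\label{eq:sandwich}
\bar C_n\Bigl(\tau\bone-\frac{\bx}{1+\eta}\Bigr)\le\hat C(\bz-\bx)\le\bar C_n\Bigl(\tau\bone-\frac{\bx}{1-\eta}\Bigr).
\end{equation}

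Quadrants form a Vapnik--Chervonenkis class. Over the quadrants contained in a set of probability $p$, the expected largest deviation of the empirical measure is therefore at most a universal constant times $\sqrt{p/n}$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. So for $s\le1/K$,
\[
E\sup_{\bzero<\bx\le s\bone}\bigl|(\bar C_n-\bar C)(\tau\bone-\bx)\bigr|\lesssim\sqrt{q(\tau-s)/n}\lesssim\sqrt{s^\alpha/n}.
\]
Let $W$ be the supremum of $|(\bar C_n-\bar C)(\tau\bone-\bx)|/\|\bx\|^{\alpha+\sigma}$ over $\bx>\bzero$ with $r/2\le\|\bx\|\le1/K$. Summing over dyadic shells gives $EW\lesssim(nr^{\alpha+2\sigma})^{-1/2}\le1$.

By \eqref{eq:sandwich}, \eqref{eq:second} and the homogeneity of $g$,
\[
|\hat C(\bz-\bx)-Ag(\bx)|\lesssim(1+W)\|\bx\|^{\alpha+\sigma}+\eta\|\bx\|^\alpha\qquad(\bx\in\Gamma).
\]
On the event $[\eta\le1/2]$, whose probability tends to one uniformly, the supremum in \eqref{eq:D} is thus $\lesssim1+W+\eta/r^\sigma=O_P(1)$.

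\emph{Two fitting candidates have nearby centres.} Let $\vartheta'=(\bz',A',\alpha',g')$ be the chosen candidate. By the first step, $D(\vartheta)\vee D(\vartheta')\le M$ with probability as close to one as we wish, if $M$ and $n$ are large. The rest of the proof is deterministic on this event.

Put $\bh=\bz-\bz'$. Let $\bar r=r\vee n^{-1/2}$, or $\bar r=r$ for the pooled version. In both cases $|h^1-h^2|\le2M\bar r$. We claim that
\begin{equation}\label{eq:h}
\|\bh\|\lesssim\bar r.
\end{equation}
Choose $s_0\in(0,1/(2K)]$ with $Ms_0^\sigma\le1/(2K)$. From \eqref{eq:D},
\begin{equation}\label{eq:diagfit}
\hat C(\bz-s\bone)\asymp s^\alpha,\qquad\hat C(\bz'-s\bone)\asymp s^{\alpha'}\qquad(r\le s\le s_0).
\end{equation}

We may suppose $\|\bh\|>(2M+1)\bar r$. Then $h^1$ and $h^2$ have the same sign and exceed $\bar r$ in modulus. The claim is symmetric in the two candidates, so assume $m:=h^1\wedge h^2>\bar r$. Note that $\|\bh\|\le(2M+1)m$.

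Since $\bz'-r\bone\le\bz-m\bone$ and $\hat C$ is non-increasing, \eqref{eq:diagfit} gives $(m\wedge s_0)^\alpha\lesssim r^{\alpha'}$. For large $n$ this forces $(2M+2)m\le s_0$. Since also $\bz'-m\bone\ge\bz-(2M+2)m\bone$, a second use of \eqref{eq:diagfit} gives
\[
m^{\alpha'}\lesssim m^\alpha\lesssim r^{\alpha'}.
\]
Hence $m\lesssim r$, and \eqref{eq:h} follows.

\emph{They have nearby limits.} Put $R=\max(2\|\bh\|,4r)$, so that $R\lesssim\bar r$. For $\bx\in B$, both $\bx$ and $\bx+\bh/R$ lie in $[1/4,2T+1]^2$. Thus $R\bx$ and $R\bx+\bh$ lie in $\Gamma$ for large $n$. Evaluate $\hat C$ at the point $\bz'-R\bx=\bz-(R\bx+\bh)$ using each candidate. By \eqref{eq:D} and \eqref{eq:gbounds},
\[
A'R^{\alpha'}g'(\bx)\bigl(1+O(R^\sigma)\bigr)=AR^\alpha g(\bx+\bh/R)\bigl(1+O(R^\sigma)\bigr)\qquad(\bx\in B).
\]
After taking logarithms, Proposition \ref{prop:rigid} applies with displacement $\bh/R$ and $\epsilon\lesssim R^\sigma$. In particular $|\alpha-\alpha'|\lesssim R^\sigma$.

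For $\bx\in[1,T]^2$, the numbers $(x^j)^{1/\alpha}$ and $(x^j)^{1/\alpha'}$ lie in $[1,T]$ and differ by a factor at most $T^{|1/\alpha-1/\alpha'|}$. Monotonicity and homogeneity of $g$, together with \eqref{eq:rigid}, give
\[
|\log\Lambda^*(\bx)-\log\Lambda(\bx)|\le10\epsilon+\alpha\,|1/\alpha-1/\alpha'|\log T.
\]
Both $\Lambda$ and $\Lambda^*$ are at most $T$ there, so $L\lesssim R^\sigma\lesssim\bar r^\sigma$. This proves (i) and (ii).

\emph{Part (iii).} By continuity we may define
\[
\omega=\min_{\|\bu\|=1/4}\ \max_{\by\in[1,T]^2}|\log g(\by+\bu)-\log g(\by)|.
\]
If $R=2\|\bh\|$, then $\|\bh/(2R)\|=1/4$, and the second bound in \eqref{eq:rigid} gives $\omega\lesssim\bar r^\sigma$. When $\omega>0$ this is impossible for large $n$. Then $R=4r$ and $L\lesssim r^\sigma=\varphi_n$.

It remains to rule out $\omega=0$. Suppose $g(\by+\bu)=g(\by)$ on $[1,T]^2$, where $\|\bu\|=1/4$. For $\by\in(1,T)^2$ and small $|s|$,
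\[
g(\by+s\bu)=g\bigl(\by+(1+s)\bu\bigr)=(1+s)^\alpha g\Bigl(\frac{\by}{1+s}+\bu\Bigr)=g(\by).
\]
So on the open square $g(\by)=\phi(\bb\cdot\by)$ for some function $\phi$, where $\bb\ne\bzero$ is orthogonal to $\bu$. Homogeneity gives $\phi(sv)=s^\alpha\phi(v)$ for $s$ near $1$. As $\phi>0$, the form $\bb\cdot\by$ cannot vanish on the open square, and we may normalize $b^1+b^2=1$. Then $\phi(v)/v^\alpha$ is locally constant on an interval, and the values of $g$ on the diagonal show that it equals $1$. Monotonicity gives $\bb\ge\bzero$. This is the form excluded in (iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

HDA can be estimated after standardizing continuous margins, with no second order condition, provided $k$ is intermediate and grows faster than $\sqrt n$. The difficulty noticed by Mitra and Resnick is nevertheless real. For hidden indices at or below $-1/2$ the rank transform can destroy the hidden limit, and on the classes $\cC$ with $a+2\sigma<2$ and $K$ large, no estimator recovers the rate available with equal margins.

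We have treated two dimensions only, and our rates concern negative hidden indices and compact sets of directions. The optimal estimator uses the constants $a$, $\sigma$ and $K$, and we have not studied how to compute it. Adaptation to these constants, limit distributions, and rates for the mass that the hidden spectral measure places at infinity remain to be found.

\begin{thebibliography}{99}

\bibitem{B} A.~B\"ucher. A note on nonparametric estimation of bivariate tail dependence. \emph{Stat. Risk Model.}, 31:151--162, 2014.

\bibitem{CN} J.~Cheeger and A.~Naber. Quantitative stratification and the regularity of harmonic maps and minimal currents. \emph{Comm. Pure Appl. Math.}, 66:965--990, 2013.

\bibitem{dHF} L.~de~Haan and A.~Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, New York, 2006.

\bibitem{DDFH} G.~Draisma, H.~Drees, A.~Ferreira, and L.~de~Haan. Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli}, 10:251--280, 2004.

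\bibitem{DH} H.~Drees and X.~Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{J. Multivariate Anal.}, 64:25--47, 1998.

\bibitem{H} P.~Hall. On estimating the endpoint of a distribution. \emph{Ann. Statist.}, 10:556--568, 1982.

\bibitem{HW} P.~Hall and A.~H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.}, 12:1079--1084, 1984.

\bibitem{HR} J.~E. Heffernan and S.~I. Resnick. Hidden regular variation and the rank transform. \emph{Adv. Appl. Probab.}, 37:393--414, 2005.

\bibitem{LEV} M.~Lalancette, S.~Engelke, and S.~Volgushev. Rank-based estimation under asymptotic dependence and independence, with applications to spatial extremes. \emph{Ann. Statist.}, 49:2552--2576, 2021.

\bibitem{LT} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187, 1996.

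\bibitem{MR} A.~Mitra and S.~I. Resnick. Modeling multiple risks: hidden domain of attraction. arXiv:1110.0561, 2011.

\bibitem{R} S.~I. Resnick. Hidden regular variation, second order regular variation and asymptotic independence. \emph{Extremes}, 5:303--336, 2002.

\bibitem{S} R.~L. Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika}, 72:67--90, 1985.

\bibitem{VW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, New York, 1996.

\end{thebibliography}

\end{document}
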